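# Trading violated constraints for Newton systems in linear optimization: a large-update algorithm and a deterministic black-box lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many Newton systems are needed to reach the optimal value of a linear optimization problem with $n$ inequalities, up to $\varepsilon$, when $k$ of the inequalities may be violated by arbitrary amounts. Let $L=\lceil\log_2(6n/\varepsilon)\rceil$. We present a large-update primal-dual algorithm that, started on the central path with duality gap $n$, uses $O((n^2/k)^{1/3}L^{4/3})$ systems whenever $k\ge\sqrt n\,L$. No structure of the data is assumed. Giving up any fixed fraction of the constraints thus replaces the classical factor $\sqrt n$ by $n^{1/3}$. We also prove that, for $k\le n/100$ and $\varepsilon\le n/4$, every deterministic algorithm that accesses the problem only through Newton systems needs $\Omega(\min\{\sqrt n,(n^2/k)^{1/3}\})$ of them. In this model, at fixed relative accuracy, the small-update method is therefore optimal up to a constant factor for $k\le\sqrt n$, and the new large-update method is optimal for $\sqrt n\le k\le n/100$.

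**Keywords** Linear programming · Interior-point methods · Kernel function · Violated constraints · Lower bounds

**Mathematics Subject Classification** 90C05 · 90C51 · 90C60

## 1 Introduction

Polynomial interior-point methods (IPMs) for linear optimization (LO) go back to Karmarkar [1]. Since Renegar [2], the benchmark for a problem with $n$ inequalities has been $O(\sqrt n\log\frac n\varepsilon)$ Newton systems. Small-update methods attain it. Large-update methods are faster in practice, but their classical bound is only $O(n\log\frac n\varepsilon)$ [3].

Much work has gone into this discrepancy. Peng et al. [4] and Bai et al. [5] obtained $O(\sqrt n\log n\log\frac n\varepsilon)$ for large updates by changing the kernel function. Ai and Zhang [6] reached the benchmark in a wide neighborhood. Lee and Sidford [7] replaced $n$ by the rank of the constraint matrix, up to logarithms. Jiang et al. [8] recently used large updates with a nonlinear recentering step to solve LO in $n^{\omega+o(1)}\log\frac1\varepsilon$ expected time, where $\omega$ is the matrix multiplication exponent. Exponents below $1/2$ in the number of iterations are known for special problems, such as low-accuracy regression [9, 10] and unit-capacity flows [11, 12].

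Our starting point is the kernel function of Liu and Hua [13],

$$\psi(t)=\frac{t^2-1}{2}+2\ln\Big(1+\frac1t\Big)-2\ln2,\qquad t>0, \tag{1}$$

for which they announce the benchmark bound with large updates. Their estimate contains a factor $\lambda=1+1/t_0$, where $t_0$ must be a lower bound for the root of $-\psi'(t)/2=z$. This root is at most $1/z$, and after a large update it is needed for $z$ of order $\sqrt n$. Hence $\lambda$ is not a constant, and the argument does not give the announced bound. We use their kernel but none of their complexity results.

The factor $\lambda$ suggests a question. A constant floor $t_0$ under the scaled iterates can be enforced by relaxing each constraint whose scaled variable falls below it. How many constraints must be given up, and how much speed does this buy? We answer as follows, with $L=\lceil\log_2(6n/\varepsilon)\rceil$.

* From a central starting point, a large-update algorithm reaches the optimal value of the original problem within $\varepsilon$ and violates at most $k$ inequalities. For $\sqrt n\,L\le k\le n$ it uses $O((n^2/k)^{1/3}L^{4/3})$ Newton systems (Theorem 5.2). Given a target value and inner and outer radius bounds, no starting point is needed (Corollary 5.3).
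* For $k\le n/100$ and $\varepsilon\le n/4$, every deterministic method that sees the problem only through Newton systems needs $\Omega(\min\{\sqrt n,(n^2/k)^{1/3}\})$ of them (Theorem 5.6). The two bounds match when $\varepsilon/n$ is fixed (Corollary 5.7).

We count linear systems in exact arithmetic, and we bound the number of violations, not their size.

Optimization with few violated constraints arises in computational geometry [14] and chance-constrained programming [15]. There one often seeks the best point with $k$ violations, whereas we compare with the original optimum. Clarkson's sampling [16] reduces our task to a problem with about $mn/k$ constraints, where $m$ is the number of variables. This still leaves a factor of at least $\sqrt m$. To our knowledge, no earlier bound for this task has an exponent below $1/2$ when $m$ is proportional to $n$. The lower bounds in [17, 18] concern feasible methods that stay near the central path, while ours places no condition on the iterates.

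Several ingredients are borrowed. The reweighting and averaging procedure of Sect. 4.2 adapts that of Ene and Vladu [10], which descends from [9]. Shifted constraints appear in [19], and modifying the instance during an IPM is an idea of Mądry [11]. The lower bound uses a resisting oracle [20], Cauchy variables as in [21], pessimistic estimators [22], and a trace argument of the kind found in [23].

Section 2 describes the algorithm and the model. Section 3 collects properties of (1), and Sect. 4 analyzes one iteration. Both complexity bounds are proved in Sect. 5, and Sect. 6 concludes.

Throughout, $e$ is the all-one vector and $e_i$ is the $i$th unit vector. Products, quotients and functions of vectors are taken componentwise. The Euclidean norm is $\|\cdot\|$, and $t_+=\max\{t,0\}$. The vector $z_I$ agrees with $z$ on the index set $I$ and vanishes elsewhere.

## 2 The generic interior-point algorithm

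Let $A\in\mathbb R^{m\times n}$ have rank $m$, and consider

$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Except in Corollary 5.3, we assume that some $y^0$ is known with

$$Ae=b,\qquad A^Ty^0+e=c. \tag{2}$$

Any point on the central path can be scaled to this form. We write $\mathrm{OPT}$ for the common optimal value.

**Definition 2.1** A vector $y$ is an *$(\varepsilon,k)$-solution* if $b^Ty\ge\mathrm{OPT}-\varepsilon$ and $c-A^Ty$ has at most $k$ negative entries.

A *Newton system* is a system

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad \Delta x+d\,\Delta s=p, \tag{3}$$

with $d,p\in\mathbb R^n$ and $d>0$. It has a unique solution.

**Definition 2.2** A *black-box method* knows $m$, $n$ and that (2) holds. It learns about the problem only through queries. In each query it chooses $(d,p)$ and receives the solution $(\Delta x,\Delta s)$ of (3). Its other computations are unrestricted. It reports its result $y$ through the slack vector $c-A^Ty$.

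This model contains the feasible primal-dual IPMs based on any kernel function and any step-size rule. It also contains predictor-corrector and higher-order methods, with every solve counted. In particular it contains the small-update method, which finds an $(\varepsilon,0)$-solution with $O(\sqrt n\,L)$ systems [3].

For $x,s>0$ and $\mu>0$, put

$$w=\frac{xs}{\mu},\qquad v=\sqrt w,\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad g=-v\,\psi'(v).$$

For a weight vector $r\ge w$ we use the system

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad r\,\frac{\Delta x}{x}+\frac{x\,\Delta s}{\mu}=g. \tag{4}$$

It has the form (3). For $r=w$ it gives the usual search direction of the kernel (1).

Given an integer $1\le k\le n$ and $0<\varepsilon\le n$, set

$$L=\Big\lceil\log_2\frac{6n}{\varepsilon}\Big\rceil,\qquad \alpha=\frac{k}{800\,nL},\qquad \rho=\frac1{5\alpha},\qquad T=\big\lceil(1+2000\alpha^2n)^{1/3}\big\rceil. \tag{5}$$

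Note that $\alpha\le1/800$ and $T\ge2$. The algorithm is given in Fig. 1. It is a large-update method with update parameter $\theta=1/2$ and threshold $\tau=n$.

```
x := e;  s := e;  y := y⁰;  μ := 1
while 6nμ > ε do                                  (outer iteration)
    μ := μ/2
    while Ψ(v) > n do                             (inner iteration)
        r := w
        repeat                                    (round)
            solve (4) and put u := Δx/x
            accept the solution if ‖u‖∞ ≤ Tρ
            r_i := r_i · max{1, u_i²/ρ²} for all i
        until T solutions have been accepted
        (Δx, Δy, Δs) := average of the accepted solutions
        x := x + αΔx;  y := y + αΔy;  s := s + αΔs
        for each i with x_i s_i < μ/4 do
            s_i := μ/x_i                          (reset)
return x, y
```

**Fig. 1** The algorithm. The vectors $w$, $v$, $g$ always refer to the current $x$, $s$, $\mu$.

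The two sides are treated differently. Reweighting keeps $x$ positive, and resets keep $s$ positive. A reset increases $s_i$ and so relaxes the $i$th inequality of $(D)$. The vector $x$ stays feasible for $(P)$, which allows the final comparison with $\mathrm{OPT}$.

## 3 Properties of the kernel and barrier functions

From (1),

$$\psi'(t)=t-\frac{2}{t+t^2},\qquad \psi''(t)=1+\frac{2(1+2t)}{(t+t^2)^2}>1,\qquad \psi(1)=\psi'(1)=0 .$$

Let $\varphi(t)=\psi(\sqrt t)$, so that $\Psi(v)=\sum_i\varphi(w_i)$.

**Lemma 3.1** *The following statements hold.*

(a) $\psi(t)\ge\frac12(t-1)^2$ *for* $t>0$.

(b) $\psi'(t)^2\le t^2+5$ *for* $t\ge\frac12$.

(c) $\varphi$ *is convex, and* $|\varphi'(t)|\le\frac{13}6$ *for* $t\ge\frac14$.

(d) $-t\psi'(t)=\kappa(t)(1-t^2)$, *where* $\kappa(t)=1+(1+t)^{-2}\in[1,2]$.

**Proof** Part (a) follows from $\psi''>1$. For (b), we have $0\le\psi'(t)\le t$ if $t\ge1$, and $-\frac{13}6\le\psi'(t)\le0$ if $\frac12\le t\le1$. For (c), the derivative $\varphi'(t)=\frac12-\frac1{t(1+\sqrt t)}$ is increasing, stays below $\frac12$, and equals $-\frac{13}6$ at $t=\frac14$. Part (d) follows from $2-t^2-t^3=(1-t)\big((1+t)^2+1\big)$. ∎

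**Lemma 3.2** *If $\Psi(v)\le n$, then $\|v\|^2\le6n$. If $\Psi(v)\le4n$ and $v\ge e/2$, then $\|\nabla\Psi(v)\|^2\le20n$.*

**Proof** By Lemma 3.1(a), $\|v\|\le\sqrt n+\sqrt{2\Psi(v)}$. This gives the first claim, and it gives $\|v\|^2\le15n$ in the second case. Now apply Lemma 3.1(b). ∎

## 4 Analysis of the algorithm

We shall show inductively that each inner iteration starts with

$$x>0,\qquad w\ge e/4,\qquad \Psi(v)\le4n. \tag{6}$$

### 4.1 Growth of the barrier function under a barrier update

**Lemma 4.1** *If $x>0$, $w\ge e/4$ and $\Psi(v)\le n$, then (6) holds after $\mu$ is halved.*

**Proof** The update replaces $v$ by $\sqrt2\,v$. Since $\ln(1+1/t)$ is decreasing, $\psi(\sqrt2\,t)\le\psi(t)+t^2/2$. By Lemma 3.2, $\Psi(\sqrt2\,v)\le n+3n$. ∎

### 4.2 Determining the search direction

Fix an inner iteration at which (6) holds. Let $\mathcal U=\{u:A(xu)=0\}$, and define

$$E(r)=\max_{u\in\mathcal U}\Big(2g^Tu-\sum_ir_iu_i^2\Big)\ge0 .$$

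If $u=\Delta x/x$ comes from (4), then $u\in\mathcal U$, and $g-ru=x\Delta s/\mu$ is orthogonal to $\mathcal U$. So $u$ is the maximizer, and

$$E(r)=g^Tu=\sum_ir_iu_i^2. \tag{7}$$

**Lemma 4.2** *Every weight vector $r$ generated in the inner iteration satisfies*

$$\rho^2e^T(r-w)\le20n-E(r).$$

*In particular, $e^T(r-w)\le(T^3-1)/4$.*

**Proof** Suppose that a round with solution $u$ changes $r$ into $r'$. For every $u'\in\mathcal U$,

$$2g^Tu'-\sum_ir_i'u_i'^2=\sum_i\big(2r_iu_iu_i'-r_i'u_i'^2\big)\le\sum_i\frac{r_i^2u_i^2}{r_i'} .$$

Whenever $r_i'\ne r_i$ we have $r_iu_i^2=\rho^2r_i'$. Together with (7), this gives

$$E(r)-E(r')\ge\sum_ir_iu_i^2\Big(1-\frac{r_i}{r_i'}\Big)=\rho^2e^T(r'-r).$$

Sum over the rounds, and use $E(w)\le\sum_ig_i^2/w_i=\|\nabla\Psi(v)\|^2\le20n$. This proves the first claim. The second follows from $20n/\rho^2=500\alpha^2n\le(T^3-1)/4$. ∎

Let $\bar u$ and $\bar\nu$ be the averages of $u$ and $(r-w)u$ over the accepted rounds. In each round, $r$ denotes the weight vector used in (4).

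**Lemma 4.3** *An inner iteration has at most $2T$ rounds. Moreover,*

$$\alpha\|\bar u\|_\infty\le\tfrac12,\qquad \|\bar\nu\|_1\le50\alpha n,\qquad \|\bar u(g-w\bar u)\|_1\le10n .$$

**Proof** Since $r\ge e/4$, a rejected round increases $e^Tr$ by more than $(T^2-1)/4$. By Lemma 4.2, the number of rejected rounds is less than $(T^3-1)/(T^2-1)<T+1$. So there are at most $2T$ rounds.

Fix $i$, and let $a_j\in[1,T]$ be the value of $\max\{1,|u_i|/\rho\}$ in the $j$th accepted round. The final weights satisfy

$$\prod_{j=1}^Ta_j^2\le r_i/w_i\le1+4(r_i-w_i)\le T^3 .$$

By concavity, $\ln a\ge(a-1)\ln T/(T-1)$ on $[1,T]$. Therefore $\sum_j(a_j-1)\le\frac32(T-1)$, and $|\bar u_i|\le\frac52\rho=\frac1{2\alpha}$.

In each round, the Cauchy–Schwarz inequality, (7) and Lemma 4.2 give

$$\|(r-w)u\|_1\le\sqrt{e^T(r-w)\,E(r)}\le\frac{\sqrt{(20n-E(r))E(r)}}{\rho}\le\frac{10n}{\rho}=50\alpha n .$$

The same bound holds for the average.

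Finally, (7) implies $\sum_iw_iu_i^2\le g^Tu$. This condition is convex in $u$, so $\bar u$ satisfies it too. Put $q=v\bar u$ and $q'=g/v-q$. Then $q^Tq'\ge0$, and

$$\|\bar u(g-w\bar u)\|_1=\|qq'\|_1\le\tfrac12\big(\|q\|^2+\|q'\|^2\big)\le\tfrac12\|q+q'\|^2=\tfrac12\|\nabla\Psi(v)\|^2\le10n .\qquad∎$$

### 4.3 Decrease of the barrier function in an inner iteration

Let $\hat w$ be the vector $xs/\mu$ after the step and before the resets. Its entries may be negative.

**Lemma 4.4** *The new vector $x$ is positive, and $\hat w=w+\alpha g+\eta$ with $\|\eta\|_1\le85\alpha^2n$.*

**Proof** The new primal vector is $x(e+\alpha\bar u)\ge x/2$. Averaging (4) gives $x\Delta s/\mu=g-w\bar u-\bar\nu$. Hence

$$\hat w=(e+\alpha\bar u)\big(w+\alpha(g-w\bar u-\bar\nu)\big)=w+\alpha g+\alpha^2\bar u(g-w\bar u)-\alpha(e+\alpha\bar u)\bar\nu .$$

By Lemma 4.3, the last two terms have $1$-norms at most $10\alpha^2n$ and $75\alpha^2n$. ∎

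**Lemma 4.5** *An inner iteration preserves (6) and decreases $\Psi$ by at least $\alpha n/2$.*

**Proof** After the resets, $w\ge e/4$ holds by construction. By Lemma 3.1(d), with $\kappa_i=\kappa(v_i)$,

$$w_i+\alpha g_i=(1-\alpha\kappa_i)w_i+\alpha\kappa_i . \tag{8}$$

This number lies between $w_i$ and $1$, so it is at least $\frac14$. Convexity and $\varphi(1)=0$ give $\varphi(w_i+\alpha g_i)\le(1-\alpha)\varphi(w_i)$.

If $i$ is not reset, then $\hat w_i\ge\frac14$, and Lemma 3.1(c) gives

$$\varphi(\hat w_i)\le(1-\alpha)\varphi(w_i)+\tfrac{13}6|\eta_i| .$$

A reset coordinate contributes zero to the new barrier value. Since $\Psi(v)>n$ and $\alpha\le1/800$, the new value is at most

$$\Psi(v)-\alpha n+185\alpha^2n\le\Psi(v)-\alpha n/2 .\qquad∎$$

Initially $w=e$. Lemmas 4.1 and 4.5 therefore establish (6) throughout the run.

## 5 Complexity of the algorithm

### 5.1 The upper bound

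**Lemma 5.1** *The algorithm performs at most $7L/\alpha$ inner iterations and at most $k$ resets.*

**Proof** There are $L$ outer iterations. By Lemmas 4.1 and 4.5, each contains fewer than $6/\alpha+1\le7/\alpha$ inner iterations.

Consider $\Gamma=\sum_i(1-w_i)_+$, which is nonnegative and starts at zero. Halving $\mu$ does not increase it. By (8) and Lemma 4.4, a step increases it by at most $85\alpha^2n$. Each reset decreases it by more than $\frac34$. So the number of resets is at most

$$\tfrac43\cdot85\alpha^2n\cdot\frac{7L}{\alpha}\le800\,\alpha nL=k .\qquad∎$$

**Theorem 5.2** *Assume (2), and let $1\le k\le n$ and $0<\varepsilon\le n$. The algorithm in Fig. 1 is a deterministic black-box method that returns an $(\varepsilon,k)$-solution after*

$$O\Big(\Big(\frac{n^2}{k}\Big)^{1/3}L^{4/3}+\frac nk\,L^2\Big) \tag{9}$$

*Newton systems. The first term dominates when $k\ge\sqrt n\,L$.*

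**Proof** At all times $Ax=b$, $x>0$ and $A^Ty+s=c+\xi$, where $\xi\ge0$ is the total increase of $s$ caused by resets. By Lemma 5.1, $\xi$ has at most $k$ nonzero entries. So the final vector $c-A^Ty=s-\xi$ has at most $k$ negative entries. It is computed from the vectors $\Delta x$ and $\Delta s$ alone.

At termination, Lemma 3.2 gives $x^Ts=\mu\|v\|^2\le6n\mu\le\varepsilon$. Since $x$ is feasible for $(P)$,

$$b^Ty=x^TA^Ty=c^Tx+\xi^Tx-x^Ts\ge\mathrm{OPT}-\varepsilon .$$

By Lemmas 4.3 and 5.1, the number of systems is at most

$$14LT/\alpha=O\big(L(n/\alpha)^{1/3}+L/\alpha\big).$$

Substituting (5) gives (9). ∎

If $k<\sqrt n\,L$, then $\sqrt n\,L\le(n^2/k)^{1/3}L^{4/3}$. Using the small-update method in that range, we obtain the bound $O((n^2/k)^{1/3}L^{4/3})$ for every $1\le k\le n$.

Assumption (2) is usually justified by a self-dual embedding. That device is unsuitable here, since a violated constraint of the embedding need not correspond to an inequality of $(D)$. The next result avoids it.

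**Corollary 5.3** *Let $b$ and the columns of $A$ be nonzero, and do not assume (2). Let $1\le k\le n$, a target $\vartheta$ and radii $0<R_0\le R$ be given. Suppose that $\{y:A^Ty\le c,\ b^Ty\ge\vartheta\}$ contains a ball of radius $R_0$ whose center has norm at most $R$. Then a point $y$ with $b^Ty\ge\vartheta$ that violates at most $k$ of the inequalities $A^Ty\le c$ can be found with*

$$O\big((n^2/k)^{1/3}\log^{4/3}(2R/R_0)\big)$$

*Newton systems of an auxiliary problem with $O(n)$ inequalities.*

**Proof** Represent each inequality $a^Ty\le a_0$, including $-b^Ty\le-\vartheta$, by the unit vector in the direction $(-Ra,a_0)$. Form a list $q_1,\dots,q_{n'}$ containing the $n$ constraint vectors, $k+1$ copies of the objective vector, and $k+1$ copies of $(0,1)$. Then $n'\le5n$.

Let $y^c$ be the center of the ball. The slack $\sigma=a_0-a^Ty^c$ is at least $R_0\|a\|$, so

$$\|(-Ra,a_0)\|\le2R\|a\|+\sigma\le3R\sigma/R_0 .$$

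Thus $z^*=(y^c/R,1)/\sqrt2$ has norm at most $1$ and satisfies $q_i^Tz^*\ge\gamma:=R_0/(5R)$ for all $i$.

Let $\bar q$ be the mean of the $q_i$, and consider

$$\max\{n't:\ t\le q_i^Tz\ \ (1\le i\le n'),\quad \bar q^Tz\le1\ \ (\text{repeated }n'\text{ times})\}.$$

Its constraint matrix has full rank, it satisfies (2) at $(z,t)=(0,-1)$, and its optimal value is at least $n'\gamma$. Compute an $(n'\gamma/2,k)$-solution, for which $L=O(\log(2R/R_0))$.

This solution has $t>0$, so $q_i^Tz>0$ for all but $k$ indices. In particular this holds for the objective vector and for $(0,1)$. Writing $z=(z',z_0)$, we have $z_0>0$, and $y=Rz'/z_0$ has the required properties. ∎

### 5.2 The lower bound

We shall answer the queries of a method while keeping a good feasible point hidden. Every direction that the method learns will be the direction to such a point plus heavy-tailed noise. To keep the answers consistent, the hidden point must move a long way in each query while remaining feasible. The first lemma provides this move.

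**Lemma 5.4** *Let $W\subseteq\mathbb R^q$ be a subspace of dimension at most $\ell$, and let $0<M\le q/(8\ell)$. There are an index $i$ and a vector $a$ with*

$$Me_i+a\perp W,\qquad \|a\|_\infty\le1,\qquad \|a\|^2\le M .$$

**Proof** The set $C=\{a:\|a\|_\infty\le1,\ \|a\|\le\sqrt M\}$ is compact, convex and symmetric. Its support function at $z$ is

$$\min\{\|z'\|_1+\sqrt M\|z''\|:z'+z''=z\}.$$

Suppose that $Me_i\notin C+W^\perp$ for every $i$. By separation, for each $i$ there is a vector in $W$ with $i$th entry $1$ at which this support function is less than $M$.

These vectors are the columns of a matrix $U+V$ with unit diagonal and rank at most $\ell$. The columns of $U$ have $1$-norm at most $M$, and those of $V$ have $2$-norm at most $\sqrt M$. Let $I$ index the rows of $U$ with $1$-norm at most $2M$. Then $|I|\ge q/2$, so $\ell M\le|I|/4$.

Let $U'$ and $V'$ be the principal submatrices on $I$. The row and column bounds show that $U'$ has spectral norm at most $\sqrt2M$. The Frobenius norm of $V'$ is at most $\sqrt{|I|M}$. If $\Pi$ is the orthogonal projection onto the range of $U'+V'$, then

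$$|I|=\operatorname{tr}(\Pi U')+\operatorname{tr}(\Pi V')\le\sqrt2\,\ell M+\sqrt{\ell|I|M}\le\Big(\frac{\sqrt2}4+\frac12\Big)|I| .$$

This is a contradiction. ∎

A Cauchy variable of scale $\gamma$ has density $\gamma/(\pi(\gamma^2+t^2))$. The scales of independent Cauchy variables add under summation. Put

$$\chi(t)=2-\frac1{1+t^2}.$$

Then $\chi\ge1$, and $\chi(t)\ge\frac32$ for $|t|\ge1$.

**Lemma 5.5** *Let $\zeta$ be Cauchy of scale $\gamma\le1$, and let $H>0$. Then*

(a) $\Pr(|\zeta|>H)\le\gamma/H$ *and* $\mathbb E[\zeta^2\mathbf 1_{|\zeta|\le H}]\le\gamma H$;

(b) $\Pr(\zeta\le-6)\ge\gamma/20$;

(c) $\mathbb E\,\chi(t+\zeta)\le\exp(\gamma)\chi(t)$ *for every real* $t$.

**Proof** Part (a) holds because the density is at most $\gamma/(\pi t^2)$. The probability in (b) is $\pi^{-1}\arctan(\gamma/6)\ge\gamma\pi^{-1}\arctan(1/6)\ge\gamma/20$. For (c), convolving Cauchy densities of scales $1$ and $\gamma$ gives

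$$\mathbb E\frac1{1+(t+\zeta)^2}=\frac{1+\gamma}{(1+\gamma)^2+t^2}\ge\frac1{(1+\gamma)(1+t^2)}\ge\frac1{1+t^2}-\gamma .$$

Hence $\mathbb E\,\chi(t+\zeta)\le\chi(t)+\gamma\le\exp(\gamma)\chi(t)$. ∎

**Theorem 5.6** *Let $0\le k\le n/100$ and $\sqrt n\le m\le n-\sqrt n$, and put*

$$K=\max\{100k,\sqrt n\},\qquad N=\big\lfloor10^{-7}(n^2/K)^{1/3}\big\rfloor .$$

*A deterministic black-box method that returns an $(n/4,k)$-solution for every $m\times n$ problem satisfying (2) must solve at least $N$ Newton systems on one of them.*

**Proof** We may assume $N\ge1$. Suppose that a method always stops after at most $N-1$ queries. After it reports a slack vector $\bar s$, we append copies of the query $(d,p)=(e,\bar s-e)$ until there are exactly $N$ queries.

Set

$$\gamma=K/n,\qquad H=2400N,\qquad h=\lfloor n/2000\rfloor,\qquad M=h/(64N).$$

The definitions give $KN^3\le10^{-21}n^2$ and $h\ge n/4000$, and hence

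$$10^7N\le\sqrt n\le K\le n,\qquad M^2\ge1536KH. \tag{10}$$

*Step 1: the invariants.* Start with $z^0=-e/2$. In query $j$ we construct vectors $z^j$, $f^j$, $\beta^j$ and an answer $(\Delta x^j,\Delta s^j)$ with the following properties.

(I) $z^j=-e/2+\sigma^j+\omega^j$, where $\|\sigma^j\|_\infty\le\frac12$, $\|\sigma^j\|^2\le jM/4$, and $\omega^j\ge\omega^{j-1}$ has at most $j$ nonzero entries. Here $\sigma^0=\omega^0=0$.

(II) $e^Tz^j=e^Tf^j=-n/2$.

(III) For all $l\le j$, the vector $\Delta s^l$ lies in the span of $f^1,\dots,f^l$, and $\Delta x^l$ is orthogonal to $f^1,\dots,f^j,z^j$.

Let $(d,p)$ be the $j$th query. Define $W$ as the span of

$$e,\quad\sigma^{j-1},\quad p,\quad d\,z^{j-1},\qquad\text{and}\qquad\Delta x^l,\quad d\,f^l,\quad\beta^l\quad(l<j).$$

Its dimension is at most $3j+1\le4N$. Let $I_j$ consist of $h$ indices with the largest values of $d_i$.

*Step 2: moving the hidden point.* By (I), at most $4NM=h/16$ indices have $|\sigma_i^{j-1}|>\frac14$. So $J=\{i\in I_j:|\sigma^{j-1}_i|\le\frac14\}$ has at least $h/2$ elements. Apply Lemma 5.4, with $\ell=4N$, to the restrictions to $J$ of the vectors in $W$. We obtain a vector

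$$\delta=\tfrac14(Me_i+a)\perp W$$

supported on $J$. Put

$$z^j=z^{j-1}+\delta,\qquad\sigma^j=\sigma^{j-1}+a/4,\qquad\omega^j=\omega^{j-1}+Me_i/4 .$$

Then $\|\sigma^j\|_\infty\le\frac12$. Since $\sigma^{j-1}\in W$, we have $a^T\sigma^{j-1}=-M\sigma_i^{j-1}\le M/4$. Therefore

$$\|\sigma^j\|^2\le\|\sigma^{j-1}\|^2+M/8+M/16,$$

which proves (I). Also $\|\delta\|\ge(M-1)/4\ge M/8$, so (10) gives

$$\|\delta\|^2\ge24KH. \tag{11}$$

*Step 3: choosing the noise.* Call a vector in $\mathbb R^n$ *random* if its entries are independent Cauchy variables of scale $\gamma$. We select $\zeta^j$ as a suitable outcome of a random vector, guided by the following estimator.

Let $\Lambda=\{\lambda\in H^{-1}\mathbb Z^N:\|\lambda\|_1=1\}$, so that $|\Lambda|\le2^{H+2N}$. For $\lambda\in\Lambda$, let $P_j(\lambda)$ be the probability that fewer than $K/40$ entries of $\sum_{l=1}^N\lambda_l\zeta^l$ are at most $-6$. Here $\zeta^1,\dots,\zeta^j$ are fixed, and the remaining vectors are random and independent. Define

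$$X^j(\lambda)=\sum_{l\le j}\lambda_l\zeta^l_{I_l},\qquad Q_j(\lambda)=\Big(\frac23\Big)^{K/400}\exp\Big(\gamma h\sum_{l>j}|\lambda_l|\Big)\prod_{i=1}^n\chi\big(X_i^j(\lambda)\big),$$

and $Y_j=\sum_{\lambda\in\Lambda}\big(P_j(\lambda)+Q_j(\lambda)\big)$.

For $j=0$, the vector $\sum_l\lambda_l\zeta^l$ is itself random. Lemma 5.5(b) and the Chernoff bound give $P_0(\lambda)\le\exp(-K/160)$. Since $\gamma h\le K/2000$ and $\ln\frac32>0.4$, we have $Q_0(\lambda)\le\exp(-K/2000)$. By (10),

$$4^NY_0\le2^{2405N}\exp(-5000N)<1. \tag{12}$$

In query $j$, the earlier vectors, $I_j$ and $W$ are already fixed. If $\zeta^j$ is random, then $\mathbb EP_j=P_{j-1}$, and $\mathbb EQ_j\le Q_{j-1}$ by Lemma 5.5(c). Thus $\mathbb EY_j\le Y_{j-1}$.

Obtain $\bar\zeta^j$ from $\zeta^j$ by setting to zero the entries in $I_j$ and the entries of absolute value above $H$. Let $\Pi_j$ be the orthogonal projection onto $\{z-z_{I_j}:z\in W\}$. The entries of $\bar\zeta^j$ are independent with mean zero. Lemma 5.5(a) therefore gives $\mathbb E\|\bar\zeta^j\|^2\le KH$ and $\mathbb E\|\Pi_j\bar\zeta^j\|^2\le4N\gamma H$.

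Apply Markov's inequality four times. Since $3\cdot\frac16+\frac14<1$, some outcome satisfies

$$\|\bar\zeta^j\|^2\le6KH,\quad\|\Pi_j\bar\zeta^j\|^2\le24N\gamma H,\quad\#\{i:|\zeta_i^j|>H\}\le\frac{6K}H,\quad Y_j\le4Y_{j-1}. \tag{13}$$

Fix this outcome, and put $\beta^j=\bar\zeta^j-\Pi_j\bar\zeta^j$. Then $\beta^j$ is orthogonal to $W$, vanishes on $I_j$, and satisfies $\|\beta^j\|^2\le6KH$.

*Step 4: answering the query.* Write $\|z\|_d^2=\sum_id_iz_i^2$. The vector $\delta$ is supported on $I_j$, where $d$ is largest, and $\beta^j$ is supported outside $I_j$. By (11), $\|\delta\|_d^2\ge4\|\beta^j\|_d^2$. So there is $t\in[0,1]$ with

$$t(1-t)\|\delta\|_d^2=\|\beta^j\|_d^2 .$$

Put $f^j=z^{j-1}+t\delta+\beta^j$. Since $e\in W$, (II) holds.

Let $F_j$ be the span of $f^1,\dots,f^j$. We answer with the unique pair satisfying

$$\Delta s^j\in F_j,\qquad\Delta x^j=p-d\,\Delta s^j\perp F_j .$$

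The earlier vectors $\Delta x^l$ are orthogonal to $z^{j-1}$, $\delta$ and $\beta^j$, and hence to $f^j$ and $z^j$. To prove (III), it remains to show that $\Delta x^j$ is orthogonal to

$$q=z^j-f^j=(1-t)\delta-\beta^j .$$

As $q\perp W$, it is orthogonal to $p$, to $d\,z^{j-1}$, and to $d\,f^l$ for $l<j$. Because $\delta$ and $\beta^j$ have disjoint supports,

$$q^T(d\,f^j)=t(1-t)\|\delta\|_d^2-\|\beta^j\|_d^2=0 .$$

Thus $q^T\Delta x^j=0$, and (III) holds.

By (III) and the bounds on $m$, there is an $m$-dimensional subspace $\mathcal S_j$ that contains $f^1,\dots,f^j,z^j$ and is orthogonal to $\Delta x^1,\dots,\Delta x^j$. Take $A$ with row space $\mathcal S_j$, and let $b=Ae$, $c=e$, $y^0=0$. This problem satisfies (2), and all answers so far solve (3) for it. So the method always sees a valid run.

*Step 5: combinations of the $f^j$ have many negative entries.* We claim that

$$\#\Big\{i:\sum_j\lambda_jf_i^j<-2\Big\}\ge\frac K{80}\qquad\text{whenever }\|\lambda\|_1=1. \tag{14}$$

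Round the entries of $\lambda$ up or down to obtain $\lambda'\in\Lambda$ with $\|\lambda-\lambda'\|_\infty\le1/H$. By (12) and (13), $Y_N<1$. Hence $P_N(\lambda')=0$, so at least $K/40$ entries of $\sum_j\lambda_j'\zeta^j$ are at most $-6$.

Discard the indices $i$ with $|\zeta_i^j|>H$ for some $j$. By (13) there are at most $6KN/H=K/400$ of them. On the other indices,

$$\sum_j\lambda_jf^j=\sum_j\lambda_j'\zeta^j-X^N(\lambda')-\sum_j\lambda_j'\Pi_j\bar\zeta^j+\sum_j(\lambda_j-\lambda_j')\beta^j+\sum_j\lambda_j(f^j-\beta^j).$$

We bound the last four terms in turn.

* Since $Q_N(\lambda')<1$, fewer than $K/400$ entries of $X^N(\lambda')$ have absolute value at least $1$.
* By (13) and (10), the next term has squared norm at most $24N\gamma H=57600N^2K/n\le K/400$. So at most $K/400$ of its entries have absolute value at least $1$.
* The vectors $\beta^j$ are mutually orthogonal. Hence the next term has squared norm at most $NH^{-2}\cdot6KH=K/400$, with the same consequence.
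* The vector $f^j-\beta^j$ lies on the segment from $z^{j-1}$ to $z^j$. By (I), its entries lie in $[-1,0]$ outside the support of $\omega^N$. So the last term has entries of absolute value at most $1$, with at most $N\le K/400$ exceptions.

At least $K/40-5K/400=K/80$ indices survive, and at each of them the sum is less than $-6+4$. This proves (14).

*Step 6: the contradiction.* Consider the problem defined by $\mathcal S_N$. For every $y$ we have $b^Ty=-e^T(c-A^Ty-e)$. By (I), $e+z^N$ is a feasible slack vector, so (II) gives $\mathrm{OPT}\ge n/2$.

If the output $\bar s$ is the slack vector of an $(n/4,k)$-solution, then $\bar s-e\in\mathcal S_N$. The solution of the last query is then $\Delta s^N=\bar s-e$. By (III),

$$\bar s=e+\sum_j\lambda_jf^j$$

for some $\lambda\in\mathbb R^N$. By (II), the objective value is $\frac n2\sum_j\lambda_j$. It is at least $n/4$, so $\|\lambda\|_1\ge\frac12$. Applying (14) to $\lambda/\|\lambda\|_1$ shows that $\bar s$ has at least $K/80>k$ negative entries. This is a contradiction. ∎

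**Corollary 5.7** *Fix $0<\varepsilon_0\le\frac14$. Let $1\le k\le n/100$ and $\sqrt n\le m\le n-\sqrt n$. Among deterministic black-box methods, the least worst-case number of Newton systems needed to find an $(\varepsilon_0n,k)$-solution under (2) is*

$$\Theta\Big(\min\Big\{\sqrt n,\ \Big(\frac{n^2}k\Big)^{1/3}\Big\}\Big)$$

*as $n\to\infty$, with constants depending only on $\varepsilon_0$. The small-update method attains it for $k\le\sqrt n$. The algorithm in Fig. 1 attains it for $k\ge\sqrt n$.*

**Proof** The lower bound is Theorem 5.6. Here $L$ is a constant, so the small-update method uses $O(\sqrt n)$ systems. For $k\ge\sqrt n$ we have $n/k\le(n^2/k)^{1/3}$, and Theorem 5.2 applies. ∎

## 6 Conclusions

We have determined how violated constraints can be traded for Newton systems, for deterministic black-box methods with a central start and fixed relative accuracy. Up to $\sqrt n$ violations save only a constant factor. From there to $n/100$ violations, the cost falls like $(n^2/k)^{1/3}$, and a large-update method based on the kernel (1) attains this rate.

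These results do not speed up the solution of LO when all constraints must hold, and we claim no improvement in arithmetic running time over [8]. The lower bound does not cover randomized methods or methods that inspect $A$ directly. We have not determined the best trade-off for those methods, nor whether the factor $L^{4/3}$ is necessary at high accuracy.
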